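\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{siproposition}{Proposition}
\renewcommand{\thesiproposition}{S\arabic{siproposition}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tP}{\tau_{\mathrm P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{\bfseries The Critical Learning Rate of\\ Multi-Tempered Free-Energy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

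\begin{document}
\maketitle

\begin{abstract}
Online free-energy methods train a model on samples generated under that same model, so the learning rate competes with the relaxation of the samplers. For the multi-tempered method VESPER, Kaplan et al.\ proved convergence under a Polyak--\L{}ojasiewicz condition when the learning rate satisfies $\eta<a/B^2$, where $a$ is the worst log-Sobolev rate and $B$ bounds the parameter gradients. We study how far this restriction can be relaxed. We treat the overdamped population dynamics without replica exchange, for smooth systems on tori and tempering exponents in $(0,1)$. For every such system and every smooth free energy $g$, the exact threshold for stalling near $g$ is $1/(B^2\tau(g))$, where $\tau(g)$ is a maximal integrated autocorrelation time. Below it, the objective gradient is square integrable along every trajectory that stays close enough to $g$, whatever the model. Above it, for incorrect $g$, we construct a three-parameter model that contains the true free energy, satisfies all the other assumptions of the convergence theorem, and has an attracting periodic orbit arbitrarily close to $g$. It follows that neither the constant in $a/B^2$ nor the best decay rate in that theorem can be improved in the worst case. For models within oscillation $R$ of the true free energy, we find the critical learning rate exactly as $R\to0$, and up to system-dependent constants for all $R$.
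\end{abstract}

\section{Introduction}\label{sec:intro}

The free energy of a molecular system over a few collective variables (CVs) describes its metastable states and the barriers between them. Adaptive methods learn this function while using the current estimate to bias the simulation. Each change of the estimate moves the target of the sampler, and the sampler follows with a delay. The learning rate must therefore be compared with some relaxation time. Several such times are available, and in metastable systems they can differ by exponentially large factors.

VESPER, introduced by Kaplan, P\'erez-Lemus, Hua, de~Pablo and Vanden-Eijnden \cite{vesper}, gives this question a precise form. It trains one model with two populations of walkers on each level of a tempering ladder. Its convergence theorem \cite[Theorem~S6]{vesper} applies to arbitrary nonlinear models that satisfy a Polyak--\L{}ojasiewicz (PL) inequality, provided that $\eta<a/B^2$. The theorem does not say whether such a restriction is necessary, or whether the log-Sobolev rate $a$ is the relevant one.

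We identify the relaxation time that decides whether learning can stall. It is the integrated autocorrelation of a bounded observable, averaged over the populations and maximized over observables that leave the objective unchanged to first order. Like the theorem of \cite{vesper}, our results concern overdamped population dynamics without exchange. We take the state spaces to be tori, the data to be smooth, and the tempering exponents $\alpha_k$ to lie in $(0,1)$.

We prove the following.
\begin{itemize}[leftmargin=*]
\item \textbf{An exact local threshold for every system.}
If $\eta B^2\tau(g)<1$, no realizable model whose trajectory satisfies the PL inequality can remain close to an incorrect free energy $g$. If $\eta B^2\tau(g)>1$, some such model does so for an open set of initial conditions (Theorem~\ref{thm:main}).

\item \textbf{A weaker global condition.}
The worst log-Sobolev time in the learning-rate restriction can be replaced by a ladder average of inverse spectral gaps (Theorem~\ref{thm:global}).

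\item \textbf{Dependence on the ladder.}
For models within oscillation $R$ of the true free energy $g_\star$, the critical value of $\eta B^2$ tends to $1/\tau(g_\star)$ as $R\to0$. For all $R$ it has order $e^{-\bar bR}$, where $\bar b=\max_k\max(\alpha_k,1-\alpha_k)$ (Theorem~\ref{thm:radius}).

\item \textbf{Worst-case optimality of the known bound.}
For every ladder, with suitably chosen frictions, neither $a/B^2$ nor the optimized decay rate of \cite{vesper} can be multiplied by a constant larger than one (Corollary~\ref{cor:sharp}). In an asymmetric double well, on the other hand, the local threshold at $g_\star$ exceeds $a/B^2$ by a factor exponential in the inverse temperature (Proposition~\ref{prop:well}).
\end{itemize}

\section{Methodology}\label{sec:method}

\subsection{Populations and objective}

Let the configuration space $\mathcal X$ and the CV space $\mathcal S$ be flat tori. The potential $U$ and the CV map $s:\mathcal X\to\mathcal S$ are smooth. We assume that the CV density $p$ of $\varrho\propto e^{-\beta U}$ is smooth and positive, as it is when $s$ is a submersion. Free energies are in thermal units, so the true one is $g_\star=-\log p$. A function on $\mathcal S$ is evaluated on $\mathcal X$ by composition with $s$. We write $\pi(u)=\int u\,\dd\pi$ and $\osc u=\sup u-\inf u$.

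A ladder consists of exponents $\alpha_1,\dots,\alpha_K\in(0,1)$ and weights $c_k>0$ with sum one. We index its $2K$ populations by $j$. The auxiliary population of level $k$ lives on $\mathcal S$, with reference measure $r_j=\dd s$ and coupling $b_j=\alpha_k$. The physical population lives on $\mathcal X$, with $r_j=\varrho$ and $b_j=\alpha_k-1$. Each has a diffusion constant $d_j>0$, inversely proportional to its friction. In both cases set
\[
 m_j=c_k/|b_j|,\qquad w_j=m_jb_j^2,\qquad \pi_j^g\propto e^{-b_jg}\,r_j .
\]
Then $\sum_jw_j=1$ and $\sum_jm_j|b_j|=2$. The VESPER objective and its variations are
\begin{gather*}
 \ell[g]=\sum_jm_j\log\int e^{-b_jg}\,\dd r_j,\\
 D\ell[g]u=-\sum_jm_jb_j\,\pi_j^g(u),\qquad
 D^2\ell[g](u,v)=\sum_jw_j\Cov_{\pi_j^g}(u,v).
\end{gather*}
Modulo constants, $\ell$ is strictly convex and is minimized at $g_\star$ \cite{vesper}. The first variation gives $|\ell[g]-\ell[g']|\le\osc(g-g')$.

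\subsection{Coupled dynamics and the known guarantee}

A \emph{model} is a smooth function $(\theta,s)\mapsto g_\theta(s)$ on $\R^N\times\mathcal S$ whose parameter gradient $f_\theta=\nabla_\theta g_\theta$ satisfies $\|f_\theta(s)\|\le B$ everywhere. It is \emph{realizable} if it contains $g_\star$ up to a constant. Put $F(\theta)=\ell[g_\theta]$ and $F_*=\inf F$. With $\pi_j=\pi_j^{g_{\theta_t}}$, the population dynamics are
\begin{equation}\label{eq:flow}
 \partial_t\rho_j=d_j\nabla\cdot\Bigl(\rho_j\nabla\log\frac{\rho_j}{\pi_j}\Bigr),
 \qquad
 \dot\theta=\eta\sum_jm_jb_j\,\rho_j(f_\theta).
\end{equation}
Initial laws have finite entropy. The sampling lag and the total error are
\[
 H=\sum_jm_j\KL(\rho_j\|\pi_j),\qquad V=F(\theta)-F_*+H .
\]

The assumptions (C1)--(C4) of \cite{vesper} are imposed on an open neighborhood $\mathcal O$ of the sublevel set $\{F\le F(\theta_0)+H_0\}$. The first two are the gradient bound and the regularity of \eqref{eq:flow}, which hold automatically here. With $I(\zeta\|\pi)=\int|\nabla\log(\zeta/\pi)|^2\dd\zeta$, the other two are as follows.
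\begin{enumerate}[label=(C\arabic*),start=3]
\item For $\theta\in\mathcal O$, the inequalities $I(\,\cdot\,\|\pi_j^{g_\theta})\ge2\lambda_j\KL(\,\cdot\,\|\pi_j^{g_\theta})$ hold, and $a=\min_jd_j\lambda_j>0$.
\item For $\theta\in\mathcal O$, the PL inequality $\|\nabla F\|^2\ge2\mu(F-F_*)$ holds with $\mu>0$.
\end{enumerate}
Under these assumptions, \cite[Theorem~S6]{vesper} states that
\begin{equation}\label{eq:known}
 V_t\le e^{-\kappa t}V_0,\qquad \kappa=2\min\{\eta\mu,\,a-\eta B^2\},\qquad\text{for }0<\eta<a/B^2 .
\end{equation}
The best choice of $\eta$ gives $\kappa=2a\mu/(\mu+B^2)$.

\subsection{The exact local threshold}

Let $L_\pi=\Delta+\nabla\log\pi\cdot\nabla$, and let $\varphi_u$ be the mean-zero solution of $-L_\pi\varphi_u=u-\pi(u)$. We use the standard identities \cite{kv}
\begin{equation}\label{eq:hminus}
 \|u\|_{-1,\pi}^2:=\int_0^\infty\Cov_\pi(u,e^{tL_\pi}u)\,\dd t
 =\pi(|\nabla\varphi_u|^2)
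 =\sup_\varphi\frac{\Cov_\pi(u,\varphi)^2}{\pi(|\nabla\varphi|^2)} .
\end{equation}
Define
\begin{equation}\label{eq:tau}
 Z_g(u)=\sum_j\frac{w_j}{d_j}\|u\|_{-1,\pi_j^g}^2,
 \qquad
 \tau(g)=\sup\bigl\{Z_g(u):\ \|u\|_\infty\le1,\ D\ell[g]u=0\bigr\},
\end{equation}
where $u$ ranges over $C^\infty(\mathcal S)$. Thus $Z_g(u)$ is the integrated autocovariance of $u$ along the stationary walkers, averaged with the weights $w_j$. The linear constraint in \eqref{eq:tau} disappears at $g=g_\star$.

\begin{theorem}[Where learning can stall]\label{thm:main}
Fix the system, the ladder, the diffusion constants, numbers $\eta,B>0$, and $g^\circ\in C^\infty(\mathcal S)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $\eta B^2\tau(g^\circ)<1$. There is $\delta>0$, independent of the model, such that every solution with $\osc(g_{\theta_t}-g^\circ)\le\delta$ for all $t\ge0$ satisfies
\[
 \int_0^\infty\bigl(\|\nabla F(\theta_t)\|^2+H_t\bigr)\dd t<\infty .
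\]
If a PL inequality holds along this solution, then $V_t\to0$ exponentially.

\item Suppose $\eta B^2\tau(g^\circ)>1$ and $g^\circ-g_\star$ is not constant. For every $\delta>0$ there is a realizable model with three parameters for which \eqref{eq:flow} has a nonconstant periodic solution with
\[
 \osc(g_{\theta_t}-g^\circ)\le\delta,\qquad H_t\le\delta,\qquad \nabla F(\theta_t)\ne0\qquad\text{for all }t .
\]
All initial data in a neighborhood of this orbit satisfy \textup{(C1)--(C4)} and converge to the orbit exponentially. Every $g_\theta$ lies within oscillation $\delta$ of the segment from $g^\circ$ to $g_\star$.
\end{enumerate}
\end{theorem}

The neighborhood in (ii) is taken in a Sobolev norm specified in Appendix~\ref{app:hopf}. The two parts are converses, apart from the case of equality. Take $\delta<\ell[g^\circ]-\ell[g_\star]$. By (i), a realizable model satisfying the PL inequality along its trajectory must leave the $\delta$-neighborhood of $g^\circ$. In (ii), such a model stays there forever, although its walkers are nearly equilibrated and exact gradient flow from the same parameters would converge to $g_\star$. Averaging the parameters over the orbit also gives a free energy within $\delta$ of $g^\circ$.

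A heuristic explains the formula. When $\theta$ moves slowly, the lag adds approximately $-\mathsf Z\dot\theta$ to the gradient, where $n^\top\mathsf Zn=Z_g(n\cdot f_\theta)$. The update becomes $(\mathrm{Id}-\eta\mathsf Z)\dot\theta\approx-\eta\nabla F$, which need not descend once $\eta\mathsf Z$ has an eigenvalue above one. The constraint in \eqref{eq:tau} appears because a small lag can compete only with a small gradient.

\subsection{A global sufficient condition}

Let $\Lambda_j(g)$ be the spectral gap of $-L_{\pi_j^g}$, and set
\[
 \tP(g)=\sum_j\frac{w_j}{d_j\Lambda_j(g)} .
\]
Then $\tau\le\tP$. Since a log-Sobolev inequality implies $\Lambda_j\ge\lambda_j$, (C3) also gives $\tP(g_\theta)\le1/a$ on $\mathcal O$. In our setting the next result therefore contains \eqref{eq:known}.

\begin{theorem}[Averaged spectral gaps suffice]\label{thm:global}
Assume \textup{(C1)--(C3)} and let $\bar\tau=\sup_{\theta\in\mathcal O}\tP(g_\theta)$. If $\eta B^2\bar\tau<1$, then $\int_0^\infty\|\nabla F(\theta_t)\|^2\dd t\le V_0/\eta$. If \textup{(C4)} also holds, then $V_t\le e^{-\kappa t}V_0$ with
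\[
 \kappa=2\min\{\eta\mu,\ a(1-\eta B^2\bar\tau)\}.
\]
\end{theorem}

\subsection{The critical learning rate of a ladder}

Rescaling $\theta$ shows that only the product $\eta B^2$ matters, so let $B=1$. Call $\eta$ \emph{safe at radius $R$} if $\int_0^\infty\|\nabla F(\theta_t)\|^2\dd t<\infty$ for every solution of every model with $\sup_\theta\osc(g_\theta-g_\star)\le R$. The same rescaling shows that any rate below a safe rate is safe. Let $\eta_c(R)$ be the supremum of the safe rates. Theorems~\ref{thm:main}(ii) and~\ref{thm:global} give
\begin{equation}\label{eq:sandwich}
 \sup_{0<\osc(g-g_\star)<R}\tau(g)\ \le\ \frac1{\eta_c(R)}\ \le\ \sup_{\osc(g-g_\star)\le R}\tP(g).
\end{equation}

\begin{theorem}[Critical rate]\label{thm:radius}
For every system and ladder,
\[
 \lim_{R\downarrow0}\eta_c(R)=\frac1{\tau(g_\star)},
 \qquad
 C^{-1}e^{-\bar bR}\le\eta_c(R)\le Ce^{-\bar bR}\quad\text{for all }R>0 .
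\]
Here $\bar b=\max_k\max(\alpha_k,1-\alpha_k)$, and $C$ depends on the system, the ladder and the $d_j$.
\end{theorem}

These formulas have three consequences for the choice of ladder.
\begin{itemize}[leftmargin=*]
\item \textbf{Model error.} An error in $g$ creates barriers scaled by $\alpha_k$ for the auxiliary walkers and by $1-\alpha_k$ for the physical ones. The exponent $\bar b$ is smallest when all levels have $\alpha_k=1/2$.

\item \textbf{Number of levels.} Let $\tau_k$ be the value of $\tau(g_\star)$ for level $k$ used alone. By \eqref{eq:tau}, $c_k\tau_k\le\tau(g_\star)$ for every $k$, and hence $1/\tau(g_\star)\le\sum_k1/\tau_k$. Without exchange, $K$ levels raise $\eta_c(0+)$ by at most a factor $K$ over the best of them.

\item \textbf{Zero bias.} If $\|u\|_\infty\le1$ and $u$ has the same mean under $p$ and under the uniform law, then $\tau(0)\ge\|u\circ s\|_{-1,\varrho}^2\sum_{j\text{ physical}}w_j/d_j$. A guarantee that uses only (C1)--(C4) and covers nearly unbiased starts is thus limited by autocorrelations of the unbiased dynamics, however fast the flattened dynamics are.
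\end{itemize}

\subsection{Related work}

\paragraph{Learning with persistent samplers.}
VESPER builds on variationally enhanced sampling \cite{ves} and persistent contrastive divergence \cite{tieleman}. Younes \cite{younes} studied stochastic approximation when mixing deteriorates at large parameters, in which case the iterates may diverge. Our examples have a different mechanism, since their free energies and mixing times are uniformly bounded. Overshoot caused by slow sampling is reported for Boltzmann machines in \cite{tulinski}. The Lyapunov identity behind our positive results is the one in \cite{vesper}. Theorem~\ref{thm:global} combines it with a transportation-information inequality of Guillin, L\'eonard, Wu and Yao \cite{glwy}.

\paragraph{Two-timescale descent--ascent.}
Equation \eqref{eq:flow} is a descent--ascent flow \cite{vesper}, and sufficient timescale separations for such flows are given in \cite{doan,lu}. The closest sharpness result is that of Li, Farnia, Das and Jadbabaie \cite{li}. For finite-dimensional games they show that the condition number of the maximizing player is the worst-case critical stepsize ratio for local convergence, and they give nearly matching rates. Our linear instability is an analogue of their quadratic example. Theorem~\ref{thm:main} fixes the samplers, an arbitrary molecular system with its ladder, and finds their own threshold, which can be far from the worst-case one. Its positive part allows any initial laws of finite entropy, and its negative part gives an attractor in a realizable model.

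\paragraph{Cycles under PL and log-Sobolev conditions.}
Mourrat \cite{mourrat} constructed a planar game with a two-sided PL condition and a continuous family of periodic descent--ascent orbits. Mourrat and Pillaud-Vivien \cite{mpv} found oscillating solutions of mean-field Langevin descent--ascent, a flow whose equilibrium is locally stable \cite{seo,wc}. These examples show that PL or log-Sobolev conditions alone do not force convergence. We locate the learning rate at which cycles become possible for \eqref{eq:flow}.

\paragraph{Thermodynamic friction.}
The form $Z_g$ is a ladder average of the friction tensor of Sivak and Crooks \cite{sc}. Related thermodynamic ideas have been used to design learning-rate schedules of minimal dissipation for energy-based models \cite{mindiss}. Here the tensor determines a stability boundary.

\section{Analytic results}\label{sec:examples}

\subsection{The flat circle: optimality of the known constants}

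Let $\mathcal X=\mathcal S=\R/\mathbb Z$, with $s$ the identity and $U=0$. The two sides of \eqref{eq:sandwich} then differ by a bounded amount, while both grow exponentially in $R$.

\begin{proposition}[Flat circle]\label{prop:circle}
For every ladder, all $d_j>0$ and all $R>0$,
\[
 \sum_j\frac{w_j}{d_j}\Bigl[\frac{\cosh^2(b_jR/2)}{16}-\frac1{24}\Bigr]
 \ \le\ \frac1{\eta_c(R)}\ \le\
 \sum_j\frac{w_j}{d_j}\,\frac{\cosh^2(b_jR/2)}{16}.
\]
\end{proposition}

In particular, the constant in Theorem~\ref{thm:global} is optimal for every ladder and every choice of frictions. Giving all populations the same relaxation rate yields the corresponding statement for \eqref{eq:known}.

\begin{corollary}[Optimal threshold and rate]\label{cor:sharp}
For every ladder and $\varepsilon>0$ there are diffusion constants on the flat circle, equal to each other if $K=1$ and $\alpha_1=1/2$, with the following properties.
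\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $\eta\ge1+\varepsilon$, some realizable model satisfies \textup{(C1)--(C4)} with $a=B=1$ on an open set of initial data, for all of which $\liminf_{t\to\infty}\|\nabla F(\theta_t)\|>0$.
\item Some two-parameter model, which is not realizable, satisfies \textup{(C1)--(C4)} with $a=B=1$ and a fixed $\mu>0$ for all initial data near its equilibrium. For any $\eta>0$, a bound $V_t\le Ce^{-\kappa t}V_0$ for these data forces
\[
 \kappa\le(1+\varepsilon)\,\frac{2a\mu}{\mu+B^2}.
\]
\end{enumerate}
\end{corollary}

\subsection{The asymmetric double well: an exponential improvement}

A well that holds little mass can determine the log-Sobolev rate while contributing little to the autocorrelation of bounded observables.

\begin{proposition}[Double well]\label{prop:well}
On the circle, let $s$ be the identity and let $U$ be a Morse function with exactly two local minima, of heights $0$ and $U_1>0$. Let $U_2$ be the height of the lower local maximum. Fix the ladder and the $d_j$, and put $\bar\alpha=\max_k\alpha_k$. As $\beta\to\infty$,
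\[
 \eta_c(0+)\ge e^{-\bar\alpha\beta(U_2-2U_1)_+-o(\beta)},
 \qquad\text{whereas}\qquad
 a\le e^{-\bar\alpha\beta(U_2-U_1)+o(\beta)}
\]
for every realizable model satisfying \textup{(C3)}.
\end{proposition}

When $U_2\le2U_1$, the local threshold is not exponentially small at all. The limit $R\to0$ is taken before $\beta\to\infty$.

\section{Discussion and conclusion}

The learning-rate restriction in the VESPER convergence theorem cannot be removed, even for realizable models, and its constant is optimal among bounds of the form $Ca/B^2$. For a given system, the possibility of stalling near $g$ is decided by $\tau(g)$, which involves only equilibrium correlations of the walkers at fixed bias.

The negative results concern guarantees that hold uniformly over models. Our realizable models are built for the given learning rate and have small PL constants, so they do not show that a particular network architecture cycles. For a prescribed model, Proposition~\ref{prop:linear} gives a test for linear instability in terms of the same correlations. The radius $\delta$ in Theorem~\ref{thm:main}(i) is not explicit, and we do not know whether the first inequality in \eqref{eq:sandwich} is an equality at finite $R$. Replica exchange, inertia, finite populations and the endpoint levels $\alpha\in\{0,1\}$ are not covered.

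\subsubsection*{Reproducibility statement}
No numerical computation is used. Appendix~\ref{app:proofs} contains the proofs and states the published tools on which they rely.

\appendix
\section{Proofs}\label{app:proofs}

Write $h_j=\rho_j/\pi_j$ and $I_j=I(\rho_j\|\pi_j)$, and define
\[
 \cI=\sum_jm_jd_jI_j,\qquad
 E(u)=\sum_jm_jb_j(\rho_j-\pi_j)(u),\qquad e=-E(f_\theta).
\]
Then $\dot\theta=-\eta(\nabla F+e)$. We use the Holley--Stroock lemma \cite{hs}: tilting a probability law by $e^{-W}$ decreases its log-Sobolev constant and its spectral gap by at most the factor $e^{\osc W}$. In particular, (C3) holds whenever $\osc g_\theta$ is bounded in $\theta$.

\subsection{The energy identity and the global condition}

Since $\nabla_\theta\log\pi_j=-b_j(f_\theta-\pi_j(f_\theta))$, differentiation gives, as in \cite{vesper},
\begin{equation}\label{eq:energy}
 \dot H=-\cI-\dot\theta\cdot e,
 \qquad
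 \dot V=-\eta\|\nabla F\|^2+\eta\|e\|^2-\cI .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We first recall the inequality of \cite[Section~3]{glwy}. With $\psi=\sqrt{h_j}$ and norms in $L^2(\pi_j)$,
\begin{equation}\label{eq:tv}
 \|\rho_j-\pi_j\|_{L^1}^2\le\|\psi-1\|^2\,\|\psi+1\|^2=4\Var_{\pi_j}(\psi)\le I_j/\Lambda_j .
\end{equation}
Cauchy--Schwarz now gives
\[
 \|e\|^2\le B^2\Bigl(\sum_jm_j|b_j|\sqrt{I_j/\Lambda_j}\Bigr)^2\le B^2\tP(g_\theta)\,\cI .
\]
Thus $\dot V\le-\eta\|\nabla F\|^2-(1-\eta B^2\bar\tau)\cI$ while $\theta_t\in\mathcal O$. This keeps $\theta_t$ in the initial sublevel set, so the inequality holds for all time. Integration proves the first claim. The second follows from (C4) and $\cI\ge2aH$.
\end{proof}

\subsection{Stationarity below the threshold}

Let $B=1$, $\pi_j^\circ=\pi_j^{g^\circ}$, $L_j=L_{\pi_j^\circ}$ and $Z=Z_{g^\circ}$. The next estimate sharpens \eqref{eq:tv} at large times. It requires no control of the spatial derivatives of the model.

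\begin{siproposition}[Asymptotic lag]\label{prop:lag}
For every $\varepsilon>0$ there is $\delta>0$, independent of the model, with the following property. If $\osc(g_{\theta_t}-g^\circ)\le\delta$ for all $t$, then for all large $t$ and simultaneously for all smooth $u$ with $\|u\|_\infty\le1$,
\begin{equation}\label{eq:lag}
 |E(u)|\le\bigl(\sqrt{Z(u)}+\varepsilon\bigr)\sqrt{\cI}
 \qquad\text{and}\qquad
 |E(u)|\le\varepsilon\bigl(1+\sqrt{\cI}\bigr).
\end{equation}
\end{siproposition}

\begin{proof}
Take $\delta\le1$. Constants below do not depend on $\delta$, the model or the solution. We have $|\pi_j^\circ/\pi_j-1|\le e^\delta-1\le2\delta$. Holley--Stroock and \eqref{eq:tv} give $H\le C\cI$ and $\|\rho_j-\pi_j\|_{L^1}\le C\sqrt{I_j}$. Cauchy--Schwarz gives $\pi_j(|\nabla h_j|)\le\sqrt{I_j}$. Since $\|\dot\theta\|\le2\eta$ and $\|e\|\le4$, \eqref{eq:energy} implies $\dot H\le-\cI+8\eta$. Hence
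\begin{equation}\label{eq:apriori}
 \limsup_{t\to\infty}H_t\le C,\qquad
 \limsup_{t\to\infty}\int_t^{t+T}\cI\,\dd t'\le C(1+T)\quad\text{for every }T>0 .
\end{equation}

We next show that each population becomes weakly close to $\pi_j^\circ$. Drop the index $j$, fix a smooth $\varphi$, and put $\varphi_{t'}=e^{d(t+T-t')L}\varphi$ for $t\le t'\le t+T$. Then
\[
 \frac{\dd}{\dd t'}\rho_{t'}(\varphi_{t'})=-d\int\bigl(hL\varphi_{t'}+\nabla h\cdot\nabla\varphi_{t'}\bigr)\dd\pi .
\]
The same integral against $\pi^\circ$ vanishes. The derivative is therefore at most $2\delta d\,(\|L\varphi_{t'}\|_\infty+\|\nabla\varphi_{t'}\|_\infty\sqrt I)$ in absolute value. Integrating and using \eqref{eq:apriori},
\begin{equation}\label{eq:weak}
 \limsup_{t\to\infty}|\rho_t(\varphi)-\pi^\circ(\varphi)|
 \le\|e^{dTL}\varphi-\pi^\circ(\varphi)\|_\infty+C(\varphi,T)\,\delta .
\end{equation}
Choosing $T$ and then $\delta$ makes this arbitrarily small for any finite family of test functions. By approximation, $\limsup_t\sup_\varphi|\rho_t(\varphi)-\pi^\circ(\varphi)|$ can be made arbitrarily small when $\varphi$ ranges over a precompact subset of $C^0$.

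For $\|u\|_\infty\le1$, let $-L\varphi_u=u-\pi^\circ(u)$ as in \eqref{eq:hminus}. Elliptic $W^{2,q}$ estimates with $q$ larger than the dimension show that the $\varphi_u$ form a precompact subset of $C^1$. Replacing $\pi$ by $\pi^\circ$ and integrating by parts,
\begin{equation}\label{eq:poisson}
 (\rho-\pi)(u)=\int\bigl(u-\pi^\circ(u)\bigr)(h-1)\,\dd\pi
 =\int\nabla\varphi_u\cdot\nabla h\,\dd\pi^\circ+O(\delta\sqrt I).
\end{equation}
The last integral is at most $e^\delta\rho(|\nabla\varphi_u|^2)^{1/2}\sqrt I$ in absolute value. Apply \eqref{eq:weak} to the precompact family $|\nabla\varphi_u|^2$. For any $\varepsilon'>0$, small $\delta$ and large $t$, we obtain
\[
 |(\rho_j-\pi_j)(u)|\le\bigl(\|u\|_{-1,\pi_j^\circ}+\varepsilon'\bigr)\sqrt{I_j}.
\]
Multiplying by $m_j|b_j|$, summing and applying Cauchy--Schwarz proves the first bound in \eqref{eq:lag}.

For the second, choose a finite set of smooth functions $\varphi$ that approximates every $\varphi_u$ within $\varepsilon'$ in $C^1$. For the approximating $\varphi$,
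\[
 \int\nabla\varphi_u\cdot\nabla h\,\dd\pi^\circ
 =-\rho(L\varphi)+O(\delta\|L\varphi\|_\infty)+O(\varepsilon'\sqrt I).
\]
Since $\pi^\circ(L\varphi)=0$, \eqref{eq:weak} makes the first two terms as small as we wish for small $\delta$ and large $t$. Substitution in \eqref{eq:poisson} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The supremum of $Z(u)$ over $\|u\|_\infty\le1$ and $|D\ell[g^\circ]u|\le\varepsilon_0$ tends to $\tau(g^\circ)$ as $\varepsilon_0\to0$. This is immediate if $D\ell[g^\circ]=0$. Otherwise fix $q$ with $D\ell[g^\circ]q=1$, and replace $u$ by $(u-(D\ell[g^\circ]u)q)/(1+\varepsilon_0\|q\|_\infty)$. We can thus choose $\varepsilon_0>0$, $c\in(0,\frac12]$ and $\varepsilon>0$ such that $\varepsilon\le\varepsilon_0/4$, $4\eta\varepsilon^2\le1$, and
\[
 \eta\bigl(\sqrt{Z(u)}+\varepsilon\bigr)^2\le1-c
 \qquad\text{whenever }\|u\|_\infty\le1,\ |D\ell[g^\circ]u|\le\varepsilon_0 .
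\]
Take $\delta\le\min(1,\varepsilon_0/8)$ as in Proposition~\ref{prop:lag}. At a large time, choose a unit vector $n$ with $n\cdot e=\|e\|$, and set $u=n\cdot f_{\theta_t}$. Then $\|u\|_\infty\le1$ and $\|e\|=|E(u)|$.

If $|D\ell[g^\circ]u|\le\varepsilon_0$, the first bound in \eqref{eq:lag} gives $\eta\|e\|^2\le(1-c)\cI$. Otherwise
\[
 \|\nabla F\|\ge|D\ell[g_{\theta_t}]u|\ge\varepsilon_0-4\delta\ge\varepsilon_0/2,
\]
and the second bound gives $\eta\|e\|^2\le2\eta\varepsilon^2(1+\cI)\le\frac\eta2\|\nabla F\|^2+\frac12\cI$. In both cases \eqref{eq:energy} yields
\[
 \dot V\le-\tfrac\eta2\|\nabla F\|^2-c\,\cI .
\]
Both conclusions follow, since $V\ge0$ and $H\le C\cI$.
\end{proof}

\subsection{Linearization at a critical point}

Let $\theta^\circ$ be a critical point of $F$ for any model. Put $g^\circ=g_{\theta^\circ}$, $f=f_{\theta^\circ}$, $M=\nabla^2F(\theta^\circ)$ and $\Sigma=\sum_jw_j\Cov_{\pi_j^\circ}(f)$. The chain rule gives $M=\Sigma+D\ell[g^\circ]\nabla^2_\theta g$. In the variables $\theta=\theta^\circ+\vartheta$ and $\rho_j=(1+\xi_j)\pi_j^\circ$, with $\pi_j^\circ(\xi_j)=0$, the linearization of \eqref{eq:flow} is
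\begin{equation}\label{eq:linear}
 \partial_t\xi_j=d_jL_j(\xi_j+b_j\,\vartheta\cdot f),
 \qquad
 \eta^{-1}\dot\vartheta=\sum_jm_jb_j\,\pi_j^\circ(\xi_jf)-(M-\Sigma)\vartheta .
\end{equation}
Let $\Omega_j$ be the matrix-valued spectral measure of $-d_jL_j$ at $f-\pi_j^\circ(f)$, and let $\Omega=\sum_jw_j\Omega_j$. This measure is supported away from zero, has total mass $\Sigma$, and satisfies $\int\lambda^{-1}\,n^\top\Omega(\dd\lambda)n=Z_{g^\circ}(n\cdot f)$.

\begin{siproposition}[Characteristic matrix]\label{prop:linear}
The eigenvalues of \eqref{eq:linear} with $\re z\ge0$ are the zeros of $\det\mathcal D(z)$, with multiplicity, where
\[
 \mathcal D(z)=M+\frac z\eta\,\mathrm{Id}-z\int\frac{\Omega(\dd\lambda)}{\lambda+z}.
\]
If $n^\top\mathcal D(z_0)n<0$ for some vector $n$ and some $z_0>0$, then there is a positive eigenvalue.
\end{siproposition}

\begin{proof}
For $\re z\ge0$, the operator $z-d_jL_j$ is invertible on mean-zero functions. Eliminating $\xi_j$ gives $\sum_jm_jb_j\pi_j^\circ(\xi_jf)=-\int\frac\lambda{\lambda+z}\Omega(\dd\lambda)\vartheta$. Hence $\eta\mathcal D(z)$ is the Schur complement of the $\xi$ block, which proves the first claim. For real $z$, the matrix $\mathcal D(z)$ is symmetric, and it is positive definite when $z$ is large. Its least eigenvalue therefore vanishes at some $z>z_0$.
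\end{proof}

\subsection{An attracting cycle with two parameters}\label{app:hopf}

We use the Hopf theorem for semilinear parabolic equations in the following form; see \cite[Chapters~6 and~8]{henry} and \cite[Chapter~3]{hi}. Consider $\dot x=\mathcal A_\nu x+\mathcal N(x,\nu)$ on a Hilbert space. Here $-\mathcal A_\nu$ is a sectorial operator with compact resolvent plus a bounded operator depending smoothly on $\nu\in\R$. The map $\mathcal N$ is smooth on the fractional domain of order $1/2$ and is $O(\|x\|^2)$. Assume that:
\begin{enumerate}[label=(H\arabic*)]
\item at $\nu=\nu_c$ there are simple eigenvalues $\pm i\omega\ne0$, and all others have negative real part;
\item the eigenvalue $z(\nu)$ continuing $i\omega$ has $\re z'(\nu_c)<0$;
\item the coefficient $\mathfrak c$ in the normal form $\dot A=i\omega A+\mathfrak cA|A|^2$ at $\nu_c$ has $\re\mathfrak c<0$.
\end{enumerate}
Let $x_c$ be an eigenvector for $i\omega$. For $\nu$ slightly below $\nu_c$ there is then a periodic solution
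\begin{equation}\label{eq:hopf}
 x(t)=\varsigma\re(e^{i\omega_\nu t}x_c)+O(\varsigma^2),\qquad 0<\varsigma\to0\ \text{ as }\nu\uparrow\nu_c .
\end{equation}
It is \emph{linearly stable}: the Floquet multiplier $1$ is simple, and the others lie inside the unit circle. A linearly stable periodic orbit attracts a neighborhood exponentially. The cubic Taylor term $\mathcal N_3$, viewed as a symmetric trilinear map, enters $\mathfrak c$ only through the summand $3\langle x_c^*,\mathcal N_3(x_c,x_c,\bar x_c)\rangle$. Here $x_c^*$ is the left eigenvector with $\langle x_c^*,x_c\rangle=1$.

We take the $\xi_j$ in the mean-zero Sobolev spaces $W^{k,2}$, with $k$ larger than half of each dimension. The fractional domain is then $W^{k+1,2}$, and neighborhoods refer to this norm. The nonlinearity of \eqref{eq:flow} contains at most one derivative of $\xi_j$, so it has the required smoothness. Small $\xi_j$ give positive densities.

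Assume now the hypotheses of Theorem~\ref{thm:main}(ii), with $B=1$. Choose smooth $u$ and $q$ with
\begin{equation}\label{eq:uq}
 \|u\|_\infty<1,\qquad D\ell[g^\circ]u=0,\qquad \eta Z_{g^\circ}(u)>1,\qquad D\ell[g^\circ]q=1 .
\end{equation}
Such a $q$ exists because $g^\circ$ does not minimize $\ell$. For a symmetric $2\times2$ matrix $M$ and a real number $\Gamma$, define
\begin{equation}\label{eq:core}
 \tilde g_\vartheta=g^\circ+\vartheta_1u+\Bigl[\tfrac12\vartheta^\top(M-\Sigma)\vartheta+\tfrac14\Gamma\vartheta_1^4\Bigr]q,
 \qquad \Sigma=\operatorname{diag}\bigl(D^2\ell[g^\circ](u,u),\,0\bigr).
\end{equation}
This family is used only near $\vartheta=0$. There $f=(u,0)$, and $\tilde F(\vartheta)=\ell[\tilde g_\vartheta]$ has a critical point with Hessian $M$.

\begin{siproposition}[A cycle that avoids the critical point]\label{prop:cycle}
There are $\Gamma$, $\epsilon\ne0$ and $\nu_c>\epsilon^2$ with the following property. If $M=\bigl(\begin{smallmatrix}\nu&\epsilon\\ \epsilon&1\end{smallmatrix}\bigr)$ and $\nu$ is slightly below $\nu_c$, the dynamics of \eqref{eq:core} have a linearly stable periodic orbit on which $\vartheta$ never vanishes. The orbit shrinks to $(\vartheta,\xi)=0$ as $\nu\uparrow\nu_c$.
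\end{siproposition}

\begin{proof}
Only the first diagonal entry of $\Omega$ is nonzero, and we denote it by $\Omega$ too. Start with $\epsilon=0$. Then $\mathcal D(z)=\operatorname{diag}(\mathcal D_1(z),1+z/\eta)$, where
\[
 \mathcal D_1(z)=\nu+\frac z\eta-z\int\frac{\Omega(\dd\lambda)}{\lambda+z}.
\]
Since $\int\lambda^{-1}\Omega(\dd\lambda)=Z_{g^\circ}(u)>1/\eta$, we can define $\omega>0$ and $\nu_c>0$ by
\[
 \frac1\eta=\int\frac{\lambda\,\Omega(\dd\lambda)}{\lambda^2+\omega^2},
 \qquad
 \nu_c=\int\frac{\omega^2\,\Omega(\dd\lambda)}{\lambda^2+\omega^2}.
\]
At $\nu=\nu_c$, combining the three integrands gives the factorization
\[
 \mathcal D_1(z)=(z^2+\omega^2)\int\frac{\lambda\,\Omega(\dd\lambda)}{(\lambda^2+\omega^2)(\lambda+z)} .
\]
The integral has positive real part when $\re z\ge0$. This proves (H1). It also gives
\[
 \re\mathcal D_1'(i\omega)=2\omega^2\int\frac{\lambda\,\Omega(\dd\lambda)}{(\lambda^2+\omega^2)^2}>0 .
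\]
Since $z'(\nu_c)=-1/\mathcal D_1'(i\omega)$, (H2) follows.

Normalize $x_c$ to have $\vartheta_1$ component one, and let $\mathbf e_1$ be the $\vartheta_1$ coordinate vector. By \eqref{eq:linear}, $z'(\nu_c)=-\eta\langle x_c^*,\mathbf e_1\rangle$. Up to third order, $\Gamma$ appears in the vector field only through $-\eta\Gamma\vartheta_1^3\mathbf e_1$. Indeed, its other contributions are of order $\vartheta_1^4$ in the $\xi$ equations and of order $\vartheta_1^3\xi$ in the $\vartheta$ equation. Therefore
\[
 \mathfrak c(\Gamma)=\mathfrak c(0)+3\Gamma z'(\nu_c),
\]
and (H3) holds for a sufficiently large $\Gamma$, which we fix.

Conditions (H1)--(H3) persist for small $\epsilon\ne0$, with $\nu_c$ and $\omega$ adjusted by the implicit function theorem. Fix such an $\epsilon$ with $\epsilon^2<\nu_c$. The parameter part of $x_c$ is a nonzero null vector of $\mathcal D(i\omega)$, so it satisfies $\epsilon\vartheta_1+(1+i\omega/\eta)\vartheta_2=0$. The ratio $\vartheta_2/\vartheta_1$ is thus not real. The leading term of \eqref{eq:hopf} projects to a nondegenerate ellipse, and $|\vartheta(t)|\ge c\varsigma>0$ for small $\varsigma$.
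\end{proof}

\subsection{Realizability and the PL inequality}

It remains to connect \eqref{eq:core} to $g_\star$, removing its critical point without disturbing the cycle. This is possible because the cycle avoids that point.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: a path through $g_\star$.}
Let $v=g^\circ-g_\star$ and $Q=D^2\ell[g_\star]$. Choose a smooth nonconstant $v_0$ with $Q(v,v_0)=0$, and set
\[
 \gamma(y)=g_\star+y^2v+\varepsilon_1y(1-y^2)v_0 .
\]
Then $\gamma(0)=g_\star$ and $\gamma(\pm1)=g^\circ$. We claim that, for small $\varepsilon_1>0$,
\begin{equation}\label{eq:monotone}
 y\,\frac{\dd}{\dd y}\ell[\gamma(y)]>0\qquad\text{for }0<|y|\le2 .
\end{equation}
The form $Q$ defines a norm on the span of $v$ and $v_0$. Put $x=\gamma(y)-g_\star$. For $|y|\le\frac12$, orthogonality gives $Q(x,y\gamma')\ge\frac13|x|^2$ and $|y\gamma'|\le2|x|$. The left side of \eqref{eq:monotone} equals $Q(x,y\gamma')+O(|x|^3)$. It is therefore positive for $0<|y|\le y_0$, with $y_0$ independent of $\varepsilon_1\le1$. For $y_0\le|y|\le2$, it is positive at $\varepsilon_1=0$ by strict convexity, and hence for small $\varepsilon_1$. The minimum of $\ell\circ\gamma$ at zero is nondegenerate, with second derivative $\varepsilon_1^2Q(v_0,v_0)$.

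Let $Y:\R\to(-y_1,y_1)$ be an increasing diffeomorphism with bounded derivative and $Y(0)=1$, where $1<y_1<2$. Take $\varepsilon_1$ and $y_1-1$ so small that $\gamma\circ Y$ stays within oscillation $\delta/2$ of the segment from $g^\circ$ to $g_\star$. By \eqref{eq:monotone} we can fix a level $\bar\ell$ with
\[
 \ell[g^\circ]<\bar\ell<\min\{\ell[\gamma(y_1)],\ \ell[\gamma(-y_1)]\}.
\]

\emph{Step 2: attaching the cycle.}
Fix a smooth, nondecreasing, $1$-Lipschitz function $\R\to[-2,2]$ that equals the identity on $[-1,1]$. Applying it to each coordinate at scale $r$ gives a $1$-Lipschitz map $\Pi:\R^2\to[-2r,2r]^2$ that is the identity on $[-r,r]^2$. Let $\chi_1:\R\to[0,1]$ be smooth, equal to one near zero, and compactly supported in $\{Y>0\}$. With $\tilde g$ as in Proposition~\ref{prop:cycle}, define
\[
 G(\vartheta,\sigma)=\gamma(Y(\sigma))+\chi_1(\sigma)\bigl(\tilde g_{\Pi(\vartheta)}-g^\circ\bigr).
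\]
The second term and its $\sigma$ derivative are uniformly $O(r)$, and $\|\nabla_\vartheta G\|\le\|u\|_\infty+O(r)$. Fix $r$ so small that, for all $\nu$ near $\nu_c$:
\begin{enumerate}[label=(\alph*)]
\item $\sup\|\nabla_\vartheta G\|<1$, and the second term has oscillation at most $\delta/2$;
\item $\partial_\sigma\ell[G]$ has a positive lower bound on $\R^2\times\supp\chi_1$;
\item $\nabla\tilde F(\vartheta)\ne0$ for $0<|\vartheta|\le r$.
\end{enumerate}
Property (b) uses \eqref{eq:monotone}, and (c) uses the positive definiteness of $M$. Next fix $\nu$ so close to $\nu_c$ that, along the cycle,
\begin{equation}\label{eq:oncycle}
 0<|\vartheta|<r,\qquad H\le\delta,\qquad \tilde F+H<\bar\ell,\qquad
 \sum_jm_jb_j\,\rho_j(\gamma'(1))<0 .
\end{equation}
The last condition can be met because the sum tends to $-D\ell[g^\circ]\gamma'(1)<0$ as the cycle shrinks.

\emph{Step 3: the model.}
Let $\chi_2$ be smooth, compactly supported in $\{0<|\vartheta|<r\}$, and equal to one near the projection of the cycle. Let $\chi_3\in C_c^\infty(\R)$ satisfy $\chi_3(y)=y-y^2$ near zero. For $\theta=(\vartheta,\theta_3)$ and small $\iota>0$, set
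\[
 g_\theta=G(\vartheta,\sigma(\theta)),\qquad
 \sigma(\theta)=\iota\bigl(\theta_3-\chi_2(\vartheta)\chi_3(\theta_3)\bigr).
\]
Since $\partial_\sigma G$ is bounded and $\nabla\sigma=O(\iota)$, (a) gives $\|f_\theta\|\le1$ for small $\iota$. All $g_\theta$ lie within $\delta$ of the segment, so (C3) holds. The function $\sigma$ takes every real value, and $g_\theta=g_\star$ when $Y(\sigma)=0$. The model is therefore realizable.

\emph{Step 4: the PL inequality.}
Let $\mathcal O=\{F<\bar\ell\}$. By the choice of $\bar\ell$, the function $\sigma$ is bounded on $\mathcal O$. Since $F-F_*$ is bounded, the PL inequality holds on any set where $\|\nabla F\|$ has a positive lower bound. We consider three regions.
\begin{itemize}[leftmargin=*]
\item On the compact set $\mathcal K=\supp\chi_2\times\supp\chi_3$, we have $\nabla_\vartheta F=\nabla\tilde F+O(\iota)$. By (c), this is bounded away from zero for small $\iota$, which we now fix.
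\item Outside $\mathcal K$ we have $\sigma=\iota\theta_3$. If $\sigma\in\supp\chi_1$, then $\partial_{\theta_3}F$ is bounded away from zero by (b).
\item In the remaining region, $F=\ell[\gamma(Y(\iota\theta_3))]$. By Step 1, the only critical point of this function of $\theta_3$ is a nondegenerate minimum with value $F_*$. It thus satisfies a PL inequality on every bounded interval.
\end{itemize}
Hence (C4) holds on $\mathcal O$. By \eqref{eq:oncycle}, $\mathcal O$ contains the initial sublevel set of all data near the cycle.

\emph{Step 5: stability.}
For $\vartheta$ near the projected cycle and $\theta_3$ near zero, we have $\sigma=\iota\theta_3^2$ and
\[
 g_\theta=\tilde g_\vartheta+\gamma(Y(\iota\theta_3^2))-g^\circ .
\]
The cycle, with $\theta_3=0$, therefore solves \eqref{eq:flow} for the new model. Its variational equation is the direct sum of the one for \eqref{eq:core} and
\[
 \dot\theta_3=2\eta\iota\,Y'(0)\Bigl[\sum_jm_jb_j\,\rho_{j,t}(\gamma'(1))\Bigr]\theta_3 .
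\]
The coefficient is negative by \eqref{eq:oncycle}, so the additional Floquet multiplier lies in $(0,1)$. The orbit is linearly stable and attracts a neighborhood exponentially. On it, $\nabla F\ne0$ by (c). Finally, every parameter with $\theta_3=0$ has $\sigma=0$, and so $\osc(g_\theta-g^\circ)\le\delta$ by (a). This covers the orbit and all averages of its parameters.
\end{proof}

\subsection{Dependence on the radius}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Theorem~\ref{thm:main}(i) with $g^\circ=g_\star$ shows that every $\eta<1/\tau(g_\star)$ is safe at small radius. For the converse, fix a smooth $u$ with $\|u\|_\infty<1$, and choose a smooth nonconstant $v$ with $Q(u,v)=0$, where $Q=D^2\ell[g_\star]$. At $g=g_\star+\varepsilon v$,
\[
 D\ell[g]u=O(\varepsilon^2),\qquad D\ell[g]v=\varepsilon Q(v,v)+O(\varepsilon^2).
\]
The function $u-(D\ell[g]u/D\ell[g]v)\,v$ tends to $u$ and is admissible in \eqref{eq:tau} for small $\varepsilon$. By the last formula in \eqref{eq:hminus}, $Z_g(u)$ is lower semicontinuous in $(g,u)$. Thus $\liminf_{\varepsilon\to0}\tau(g)\ge Z_{g_\star}(u)$. Now \eqref{eq:sandwich} gives $\eta_c(R)\le1/\tau(g_\star)$ for every $R>0$, which proves the limit.

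Holley--Stroock gives $\tP(g)\le e^{\bar bR}\tP(g_\star)$ when $\osc(g-g_\star)\le R$. With \eqref{eq:sandwich}, this is the lower bound on $\eta_c(R)$.

For the upper bound, choose $j$ with $|b_j|=\bar b$ and three disjoint closed balls $A_1,A_2,A_3\subset\mathcal S$. Let $\psi:\mathcal S\to[0,1]$ be smooth, supported in their union, and equal to one on a smaller ball inside each. For $0<R'<R$, take $g=g_\star-\operatorname{sign}(b_j)R'\psi$. Then $\pi_j^g\propto e^{\bar bR'\psi}\pi_j^{g_\star}$. The CV marginal of this law gives each ball mass at least $c$, and their complement mass at most $Ce^{-\bar bR'}$.

Fix smooth $u_1,u_2:\mathcal S\to[0,1]$ with disjoint supports, such that $u_i$ is one on $A_i$ and zero on the other two balls. Some combination $u=t_1u_1+t_2u_2$ with $\max|t_i|=1$ satisfies $D\ell[g]u=0$. It has $\|u\|_\infty=1$, $\Var_{\pi_j^g}(u)\ge c^2$ and $\pi_j^g(|\nabla u|^2)\le Ce^{-\bar bR'}$. Taking $\varphi=u$ in \eqref{eq:hminus} gives $\tau(g)\ge c'e^{\bar bR'}$. Let $R'\uparrow R$ in \eqref{eq:sandwich}.
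\end{proof}

\subsection{The flat circle}

\begin{siproposition}[A log-Sobolev bound]\label{prop:lsi}
On $\R/\mathbb Z$, a smooth probability density $\pi\propto e^{-W}$ satisfies
\[
 I(\zeta\|\pi)\ge2\lambda\KL(\zeta\|\pi),\qquad \lambda=16/\cosh^2(\tfrac12\osc W).
\]
\end{siproposition}

\begin{proof}
Let $\psi=\sqrt{\zeta/\pi}$, so that $\KL(\zeta\|\pi)=\Ent_\pi(\psi^2)$. By convexity of $x\log x$, this entropy does not decrease if $\psi^2$ is replaced by a variable with the same mean that takes only its two extreme values. The two-point inequality \cite[Theorem~A.2]{dsc} states that, for masses $t$ and $1-t$,
\[
 \Ent(\psi^2)\le t(1-t)\,\frac{\log(1-t)-\log t}{1-2t}\,(\osc\psi)^2 .
\]
The logarithmic mean dominates the geometric mean, so the coefficient is at most $\sqrt{t(1-t)}\le\frac12$. On the circle, $\osc\psi\le\frac12\int|\psi'|$. Hence
\[
 \KL(\zeta\|\pi)\le\frac18\Bigl(\int|\psi'|\Bigr)^2\le\frac1{32}\,I(\zeta\|\pi)\int\frac1\pi .
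\]
Finally, $\int1/\pi=\int e^W\int e^{-W}\le\cosh^2(\frac12\osc W)$ by the Kantorovich inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Here $g_\star=0$. Proposition~\ref{prop:lsi} gives $\Lambda_j(g)\ge16/\cosh^2(b_jR/2)$ when $\osc g\le R$, and the upper bound follows from \eqref{eq:sandwich}.

For the lower bound, let $g$ take the values $0,R',0,R'$ on the four successive quarters of the circle, where $0<R'<R$. Let $u$ take the values $1,1,-1,-1$. Under the shift by $\frac12$, $g$ is invariant and $u$ changes sign. Thus $\pi_j^g(u)=0$ for every $j$, and $D\ell[g]u=0$. Solving the Poisson equation gives
\[
 \|u\|_{-1,\pi_j^g}^2=\int\frac{\Psi^2}{\pi_j^g},
\]
where $\Psi$ is the primitive of $u\pi_j^g$ that changes sign under the shift. Put $t=\tanh(b_jR'/2)$. The density equals $1+t$ and $1-t$ on the first two quarters. The function $\Psi$ is piecewise linear, with values $-\frac14,\frac t4,\frac14$ at $0,\frac14,\frac12$. Therefore
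\[
 \|u\|_{-1,\pi_j^g}^2
 =\frac1{96}\Bigl[\frac{1-t+t^2}{1+t}+\frac{1+t+t^2}{1-t}\Bigr]
 =\frac{1+2t^2}{48(1-t^2)}
 =\frac{\cosh^2(b_jR'/2)}{16}-\frac1{24}.
\]
Mollifying $g$ and $u$ preserves their bounds and symmetries, and the integrals converge by dominated convergence. Letting $R'\uparrow R$ gives the required lower bound on the left side of \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $d_j=\cosh^2(b_jR/2)/16$. By Proposition~\ref{prop:lsi}, (C3) holds with $a=1$ for every model with $\osc g_\theta\le R$. Fix $\eta_1\in(1,1+\varepsilon)$. The lower bound just proved tends to $\sum_jw_j=1$ as $R\to\infty$. For large $R$ there is thus a smooth $g^\circ$ with $0<\osc g^\circ<R$ and $\eta_1\tau(g^\circ)>1$. Part (i) follows from Theorem~\ref{thm:main}(ii) with $\delta<R-\osc g^\circ$.

For (ii), choose $u$ and $q$ as in \eqref{eq:uq} with $\eta=\eta_1$. Use the model $\tilde g_{\Pi(\vartheta)}$ from \eqref{eq:core}, with $M=\nu\,\mathrm{Id}$ and $\Gamma=0$. Choose $z_0>0$ with $\int(\lambda+z_0)^{-1}\Omega(\dd\lambda)>1/\eta_1$. For all sufficiently small $\nu>0$, we then have $\mathcal D_1(z_0)<0$ simultaneously for all $\eta\ge\eta_1$. Fix such a $\nu$, and $\mu\in(0,\nu)$, with
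\[
 \eta_1\nu\le(1+\varepsilon)\,\frac{\mu}{1+\mu}.
\]
Take the scale $r$ of $\Pi$ small. Then $B=1$ is valid, all members of the model have oscillation in $(0,R]$, and $\tilde F$ is strictly convex on the range of $\Pi$. The low sublevel sets of $F$ are small neighborhoods of zero. Since the Hessian there is close to $\nu\,\mathrm{Id}$, (C4) holds on them with constant $\mu$.

The quadratic part of $V$ at the equilibrium is the positive definite form
\[
 \tfrac\nu2|\vartheta|^2+\tfrac12\sum_jm_j\Var_{\pi_j^\circ}(\xi_j+b_j\vartheta_1u).
\]
Suppose $V_t\le Ce^{-\kappa t}V_0$ for all nearby data. Start along an eigenvector of \eqref{eq:linear} with real eigenvalue $z$, and let the amplitude tend to zero at fixed $t$. This gives $e^{2zt}\le Ce^{-\kappa t}$ for all $t$, so $\kappa\le-2z$. If $\eta\ge\eta_1$, Proposition~\ref{prop:linear} supplies an eigenvalue $z>0$, and $\kappa<0$. If $\eta<\eta_1$, the direction $\vartheta_2$ has eigenvalue $-\eta\nu$, and $\kappa\le2\eta_1\nu\le(1+\varepsilon)\,2\mu/(1+\mu)$.
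\end{proof}

\subsection{The double well}

\begin{proof}[Proof of Proposition~\ref{prop:well}]
At $g_\star$, both populations of level $k$ have density $\pi\propto e^{-\beta_kU}$, where $\beta_k=\alpha_k\beta$. The normalizer is $e^{o(\beta)}$. Cut the circle at a global maximum of $U$ and identify it with $[0,1]$. For $\|u\|_\infty\le1$, let $\Psi(x)=\int_0^x(u-\pi(u))\,\dd\pi$. Integration by parts and Cauchy--Schwarz in \eqref{eq:hminus} give
\[
 \|u\|_{-1,\pi}^2\le\int_0^1\frac{\Psi^2}\pi,
 \qquad |\Psi(x)|\le2\min\{\pi([0,x]),\ \pi([x,1])\}.
\]
Outside the interval between the two minima, $U\ge U(x)$ on the outer side of $x$. There $\Psi^2/\pi\le e^{o(\beta)}$. Between the minima, $U(x)\le U_2$, and $U\ge\min\{U(x),U_1\}$ on the side of $x$ that contains the upper well. There
\[
 \Psi^2/\pi\le e^{\beta_k(U-2\min\{U,U_1\})+o(\beta)}\le e^{\beta_k(U_2-2U_1)_++o(\beta)} .
\]
Summing over the populations and applying Theorem~\ref{thm:radius} proves the first bound.

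For the second, take a smooth test function equal to one on the upper basin and zero on the lower basin, except in neighborhoods of the maxima where $U\ge U_2-\varepsilon$. Its variance is at least $e^{-\beta_kU_1-o(\beta)}$, and its Dirichlet energy is at most $e^{-\beta_k(U_2-\varepsilon)+o(\beta)}$. Since $\varepsilon>0$ is arbitrary, $\Lambda_j(g_\star)\le e^{-\beta_k(U_2-U_1)+o(\beta)}$. For a realizable model, $\mathcal O$ contains a parameter representing $g_\star$. Hence $a\le d_j\Lambda_j(g_\star)$ for every $j$, and we take the level with $\alpha_k=\bar\alpha$.
\end{proof}

\end{document}
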